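\documentclass[reqno]{article}
\usepackage{amssymb,amsmath}

\def\Og{\mathcal{O}}
\def\Om{\Omega}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\newcommand{\Fin}{\hfill$\Box$\medskip}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{Sharp time-regularity thresholds for the null controllability of parabolic-elliptic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study parabolic-elliptic systems with one distributed control, acting in the parabolic equation. The elliptic equation is coercive and its coupling term is non-degenerate on the control region. We show that null controllability depends on the modulus of continuity in time $m$ of the zero-order terms.
If $\int_0 h^{-1}|\log m(h)|^{-2}\,dh<\infty$, globally Lipschitz semilinear systems are null-controllable in any time and from any open set, uniformly along their parabolic approximation.
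For linear systems, under a convexity condition on the control region that always holds in dimension one, the weaker assumption $\int_0 h^{-1}|\log h|^{-1}|\log m(h)|^{-1}\,dh<\infty$ suffices.
Among concave moduli for which $\log m(h)/\log h$ has a limit at zero, both conditions are necessary: the first for interior control regions in a ball of dimension at least two, the second for every non-dense control region. In particular, null controllability can fail at all times for small continuous coefficients.
\end{abstract}

\noindent{\bf Mathematics Subject Classification 2020:} 93B05, 93B07, 35M33, 35B25.

\noindent{\bf Keywords:} Null controllability, parabolic-elliptic systems, Carleman inequalities, moduli of continuity.

\section{Introduction and main results}\label{S1}

Let $\Om\subset\R^N$ ($N\ge1$) be a bounded connected open set with $C^2$ boundary $\Gamma$ and outward normal $\nu$, and let $\Og\subset\Om$ be open and non-empty. For $T>0$, put $Q=\Om\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. We write $\|\cdot\|$ for the norm of $L^2(\Om)$ and $\|\cdot\|_2$ for the $L^2$ norm on the space-time cylinder under consideration. The first Dirichlet eigenvalue of $-\Delta$ is $\mu_1$. The letter $C$ stands for positive constants, which never depend on the parameter $\eps$ below.

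Our subject is the system
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
y_t-\Delta y=F(x,t,y,z)+v1_\Og&\mbox{in }Q,\\
\eps z_t-\Delta z=f(x,t,y,z)&\mbox{in }Q,\\
y=z=0&\mbox{on }\Sigma,\\
y(\cdot,0)=y^0,\quad \eps z(\cdot,0)=\eps z^0&\mbox{in }\Om,
\end{array}\right.
\end{equation}
where $0\le\eps\le1$. The parabolic-elliptic case $\eps=0$ is the main one. We always assume that $F$ and $f$ are measurable on $\Om\times[0,\infty)\times\R^2$ and that, for some $c_0>0$,
\begin{equation}\label{H}
\left\{
\begin{array}{l}
F,f\mbox{ are globally Lipschitz in $(y,z)$, uniformly in }(x,t),\\
F(x,t,0,0)=f(x,t,0,0)=0,\qquad \partial_zf\le\mu<\mu_1,\\
y\,f(x,t,y,0)\ge c_0y^2\ \mbox{ for }x\in\Og .
\end{array}\right.
\end{equation}
The opposite sign in the last line is covered by changing $z$ into $-z$. In the {\it linear case}
\begin{equation}\label{lin}
F=a(x,t)y+b(x,t)z,\qquad f=c(x,t)y+d(x,t)z,
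\end{equation}
\eqref{H} says that the coefficients are bounded, $d\le\mu$, and $c\ge c_0$ for $x\in\Og$.

Under \eqref{H}, the system is well-posed for $y^0,z^0\in L^2(\Om)$ and $v\in L^2(\Og\times(0,T))$. For $\eps=0$, this is because the elliptic equation is strongly monotone and defines $z(t)$ as a Lipschitz function of $y(t)$, with $\|z(t)\|\le C\|y(t)\|$. Set
$$E(t)=\left(\|y(t)\|^2+\eps\|z(t)\|^2\right)^{1/2}.$$
We call \eqref{sys} {\it null-controllable} at time $T$ if, for all initial data, some control gives $E(T)=0$. We call it {\it uniformly null-controllable} if this holds for all $\eps\in[0,1]$, with $\|v\|_2\le CE(0)$.

For fixed $\eps>0$, the linear system is null-controllable without any regularity of the coefficients \cite{GBT}. For $\eps=0$, Fern\'andez-Cara, Limaco and de Menezes \cite{FLM} proved null controllability when $c$ is constant and $b,d$ do not depend on $t$. They deduced it for $F=F_0(y)+bz$ and $f=cy+dz$, with constant $b,c,d$. Their proof differentiates the elliptic equation in time. This is the reason for the restriction on $b,d$, and it prevents a fixed-point treatment of general nonlinearities. No such difficulty appears in \cite{FLM} for linear systems controlled through the elliptic equation.

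Estimates uniform in $\eps$ are given in \cite{CGP} for linear systems, under additional assumptions on the coefficients, and in \cite{BCS} for a cardiac model. Further nonlinear parabolic-elliptic systems are treated by local methods in \cite{FLM2,PL,BH}. To our knowledge, it has remained unknown whether regularity in time is really needed. We show that it is, and we determine how much.

A {\it modulus} is a continuous, concave, increasing function $m$ on $[0,\infty)$ with $m(0)=0$. For functions on $\Om\times[0,\infty)$, let
$$\|b\|_m=\sup|b|+\sup_{x,\ t\ne s}\frac{|b(x,t)-b(x,s)|}{m(|t-s|)} .$$
Two conditions on $m$ near zero will appear, the first stronger than the second:
\begin{gather}
\int_0\frac{dh}{h\,|\log m(h)|^2}<\infty,\tag{A}\label{A}\\
\int_0\frac{dh}{h\,|\log h|\,|\log m(h)|}<\infty.\tag{B}\label{B}
\end{gather}
We also need a convexity condition on $(\Om,\Og)$:
\begin{equation}\tag{C}\label{C}
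\left\{\begin{array}{l}
\mbox{there are }\beta\in C^4(\overline\Om),\ \zeta\in C^2(\overline\Om;[0,1])\mbox{ with }\Om\cap\operatorname{supp}\zeta\subset\Og,\\
\partial_\nu\beta\le0\mbox{ on }\Gamma,\quad D^2\beta\ge I\mbox{ and }|\nabla\beta|\ge1\mbox{ wherever }\zeta<1 .
\end{array}\right.
\end{equation}
If $N=1$, \eqref{C} holds for every $\Og$: take $\beta$ convex and increasing to the left of a subinterval of $\Og$, and convex and decreasing to its right. In any dimension, it holds if $\Og$ contains the trace on $\Om$ of a neighborhood of $\Gamma_0=\{x\in\Gamma:(x-x_0)\cdot\nu\ge0\}$, where $x_0\notin\overline\Om$. Indeed, it suffices to modify a large multiple of $|x-x_0|^2$ near $\Gamma_0$ so that its normal derivative becomes negative.

Our results are as follows.

\begin{theorem}\label{T1}
Assume \eqref{H}. Assume also that
\begin{equation}\label{mod}
|(F,f)(x,t,y,z)-(F,f)(x,s,y,z)|\le C\,m(|t-s|)\,(|y|+|z|),
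\end{equation}
where $m$ satisfies \eqref{A}. Then \eqref{sys} is uniformly null-controllable at every time $T>0$.
\end{theorem}

\begin{theorem}\label{T2}
In the linear case, assume \eqref{H}, \eqref{C} and $\|b\|_m+\|d\|_m<\infty$, where $m$ satisfies \eqref{B}. Then \eqref{sys} is uniformly null-controllable at every time $T>0$.
\end{theorem}

\begin{theorem}\label{T3}
Let $m$ be a modulus with $\log m(h)/\log h\to0$ as $h\to0$. Assume one of the following:
\begin{itemize}
\item[(a)] $N\ge2$, $\Om$ is a ball, $\overline\Og\subset\Om$ and \eqref{A} fails;
\item[(b)] $\Og$ is not dense in $\Om$ and \eqref{B} fails.
\end{itemize}
Then there are $b,d\in C^0(\overline\Om\times[0,\infty))$, with $\|b\|_m+\|d\|_m$ as small as desired, such that
\begin{equation}\label{cex}
y_t-\Delta y=bz+v1_\Og,\qquad -\Delta z=y+dz,\qquad y=z=0\mbox{ on }\Sigma
\end{equation}
is not null-controllable at any time $T>0$.
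\end{theorem}

Let us call $m$ {\it admissible} for $(\Om,\Og)$ if every linear system with $\eps=0$ that satisfies \eqref{H} and has coefficients of finite norm $\|\cdot\|_m$ is null-controllable at every time. If $\log m(h)/\log h$ has a positive limit, then \eqref{A} and \eqref{B} hold. The three theorems therefore give exact criteria.

\begin{corollary}\label{cor}
Assume that $\log m(h)/\log h$ has a limit as $h\to0$.
\begin{enumerate}
\item If $N\ge2$, $\Om$ is a ball and $\overline\Og\subset\Om$, then $m$ is admissible if and only if \eqref{A} holds.
\item If \eqref{C} holds (for instance, if $N=1$) and $\Og$ is not dense, then $m$ is admissible if and only if \eqref{B} holds.
\end{enumerate}
\end{corollary}

We point out some consequences.
\begin{itemize}
\item Theorem~\ref{T1} covers all autonomous $F,f$ satisfying \eqref{H}. This is the general class introduced in \cite{FLM}, with the last line of \eqref{H} added. That line cannot simply be removed; see the end of Section~\ref{S5}.

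\item The position of the control region matters, although it does not for any fixed $\eps>0$. The modulus $\exp(-|\log h|^\alpha)$, $0<\alpha\le1$, is always admissible when $\Og$ is a neighborhood of the boundary of a disc. For an interior region of the same disc, it is admissible exactly when $\alpha>1/2$. The moduli $|\log h|^{-p}$, $p>0$, are not admissible for any non-dense $\Og$.

\item System \eqref{cex} is a heat equation with the nonlocal term $b(-\Delta-d)^{-1}y$, and it is approximately controllable. Thus an arbitrarily small compact perturbation, norm-continuous in time, can destroy the null controllability of the heat equation at all times, even on an interval. Positive results for special classes of nonlocal terms are in \cite{FLZ,BiH,Ol}.
\end{itemize}
Regularity thresholds are known for the principal coefficients of wave equations \cite{CZ}; here they concern zero-order terms. We do not determine the threshold in other geometries, nor whether Theorem~\ref{T2} extends to semilinear systems.

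The proofs are best described in terms of
$$g(L)=-\log m(e^{-L}).$$
This function is non-decreasing and tends to $+\infty$. By concavity of $m$, it is $1$-Lipschitz, and $h\le Cm(h)$ for $h\le1$. Conditions \eqref{A} and \eqref{B} read
$$\int^\infty\frac{dL}{g(L)^2}<\infty\qquad\mbox{and}\qquad\int^\infty\frac{dL}{L\,g(L)}<\infty .$$
When the state has size $e^{-L}$, one can afford controls varying on a time scale that is a power of $e^{-L}$. Faster variations of the coefficients produce a relative error that is a power of $e^{-g(L)}$. The integrals measure the time needed to reach $L=\infty$ in spite of these errors.

The time iterations follow the ideas of Lebeau and Robbiano \cite{LR} and Miller \cite{Mi}. For Theorem~\ref{T1} we first use two controls and then remove one, as in \cite{GBP}. Here the removal is only approximate and uses random sampling in time, in the spirit of chattering controls and of Maurey's empirical method. For Theorem~\ref{T3}, fast oscillations of $b$ and $d$ cancel, on average, the tails of concentrated solutions of the heat equation.

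Section~\ref{S2} contains the Carleman estimates. Theorems~\ref{T2}, \ref{T1} and~\ref{T3} are proved in Sections~\ref{S3}, \ref{S4} and~\ref{S5}, respectively. The concentrated solutions are built in Section~\ref{S6} (Appendix~A).

\section{Two Carleman estimates}\label{S2}

Fix an open cube $\Og_0\Subset\Og$. For a time interval $J$, let $\mathcal P_\eps(J)$ be the space of $p\in L^2(J;H^2(\Om)\cap H_0^1(\Om))$ with $\eps p_t\in L^2(\Om\times J)$. The first estimate is known.

\begin{lemma}\label{FI}
There are a positive $\alpha\in C^2(\overline\Om)$ and constants $\sigma_0,C$, depending only on $\Om$ and $\Og_0$, with the following property. If $0<\tau\le1$, $\sigma\ge\sigma_0$, $0\le\eps\le1$ and $\vartheta(t)=\sigma\tau/(t(\tau-t))$, then every $p\in\mathcal P_\eps(0,\tau)$ satisfies
$$\|e^{-\vartheta\alpha}\vartheta^{3/2}p\|_2\le C\|e^{-\vartheta\alpha}(\eps p_t+\Delta p)\|_2+C\|e^{-\vartheta\alpha}\vartheta^{3/2}p1_{\Og_0}\|_2 .$$
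\end{lemma}

\noindent{\sc Proof:}
The Fursikov--Imanuvilov inequality \cite{FI,FG} is this estimate for $\eps=1$, on an arbitrary interval $(0,T')$, with $\vartheta=s/(t(T'-t))$ and $s\ge\sigma_1(T'+T'^2)$. Its constants $C,\sigma_1$ do not depend on $T'$. Apply it to $p(x,\eps t)$ with $T'=\tau/\eps$, $s=\sigma\tau/\eps^2$ and $\sigma\ge2\sigma_1$. The case $\eps=0$ follows by letting $\eps\to0$ for $p$ smooth in time, and then by density.
\Fin

In the second estimate, the exponent of the weight varies only by $O(\gamma)$ in space, but by an amount exponential in $\gamma$ in time.

\begin{proposition}\label{Car}
Assume \eqref{C} and set $W=\gamma\beta(x)-\cosh(\gamma t)$. For all large $\gamma$, all $\eps\in[0,1]$ and all $p\in\mathcal P_\eps(\R)$ vanishing for $|t|\ge1$,
$$\gamma^3\|e^Wp\|_2^2\le C\|e^W(\eps p_t+\Delta p)\|_2^2+e^{C\gamma}\|\zeta e^Wp\|_2^2 .$$
\end{proposition}

\noindent{\sc Proof:}
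Since $W$ is even in $t$, we may consider $\eps\partial_t-\Delta$ instead. Let $u=e^Wp$ and $V=\gamma^2|\nabla\beta|^2-\eps\gamma\sinh(\gamma t)$. Then $e^W(\eps p_t-\Delta p)=Su+Au$, where
$$Su=-\Delta u-Vu,\qquad Au=\eps u_t+2\gamma\nabla\beta\cdot\nabla u+\gamma(\Delta\beta)u .$$
Integration by parts gives
\begin{align*}
2\iint Su\,Au={}&\iint\left[4\gamma D^2\beta(\nabla u,\nabla u)+4\gamma^3D^2\beta(\nabla\beta,\nabla\beta)u^2\right]\\
&-\iint\left[\gamma\Delta^2\beta+\eps^2\gamma^2\cosh(\gamma t)\right]u^2-2\gamma\iint_{\Gamma\times\R}\partial_\nu\beta\,|\partial_\nu u|^2 .
\end{align*}
The boundary contribution is non-negative. Put
$$I=\iint\left(\gamma|\nabla u|^2+\gamma^3|\nabla\beta|^2u^2\right),\qquad I_0=\iint\zeta^4\left(\gamma|\nabla u|^2+\gamma^3u^2\right).$$
By \eqref{C}, the first integral on the right is at least $4I-CI_0$. For a.e.\ $t$,
$$\eps\gamma\sinh(\gamma t)\|u\|^2=\int_\Om\left(u\,Su-|\nabla u|^2+\gamma^2|\nabla\beta|^2u^2\right).$$
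Take absolute values, multiply by $\gamma$ and use $\cosh\le1+|\sinh|$. This yields
$$\iint\eps^2\gamma^2\cosh(\gamma t)u^2\le I+\tfrac12\|Su\|_2^2+2\gamma^2\|u\|_2^2 .$$
Consequently,
$$\|Su+Au\|_2^2\ge\tfrac12\|Su\|_2^2+3I-C\gamma^2\|u\|_2^2-CI_0 .$$
Next,
$$\iint\zeta^4|\nabla u|^2=\iint\left[\zeta^4u\,Su+\left(\zeta^4V+\tfrac12\Delta(\zeta^4)\right)u^2\right].$$
Since $|\Delta(\zeta^4)|\le C\zeta^2$ and $|V|\le e^{C\gamma}$ for $|t|\le1$, Young's inequality bounds the term $CI_0$ by $\frac12\|Su\|_2^2+e^{C\gamma}\|\zeta u\|_2^2$. Finally, \eqref{C} gives $\gamma^3\|u\|_2^2\le I+\gamma^3\|\zeta u\|_2^2$, so $C\gamma^2\|u\|_2^2$ is absorbed for large $\gamma$.
\Fin

\section{Linear systems under the convexity condition}\label{S3}

In the linear case, the adjoint system is
\begin{equation}\label{adj}
-\varphi_t-\Delta\varphi=a\varphi+c\psi,\quad -\eps\psi_t-\Delta\psi=b\varphi+d\psi,\quad \varphi=\psi=0\mbox{ on }\Sigma,
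\end{equation}
with $L^2$ data for $(\varphi,\eps\psi)$ at time $T$. Let $E_*(t)^2=\|\varphi(t)\|^2+\eps\|\psi(t)\|^2$. Since $d\le\mu<\mu_1$, the energy method gives
\begin{equation}\label{en*}
E_*(t)^2+\int_t^{t'}\left(\|\varphi\|^2+\|\psi\|^2\right)\le CE_*(t')^2,\qquad 0\le t\le t'\le T .
\end{equation}
By duality \cite{DR}, null controllability is equivalent to the inequality
\begin{equation}\label{obs}
E_*(0)\le C\|\varphi\|_{L^2(\Og\times(0,T))},
\end{equation}
and the same $C$ then bounds the cost of the controls.

\begin{proposition}\label{step*}
Under the assumptions of Theorem~\ref{T2}, there is $C_0>0$ with the following property. If $L$ is large, $\tau=C_0\log L/g(L)\le1$ and $[t,t+2\tau]\subset[0,T]$, then all solutions to \eqref{adj} satisfy
$$e^{-5L}E_*(t)^2\le\iint_{\Og\times(t,t+2\tau)}\varphi^2+e^{-5L^2}E_*(t+2\tau)^2 .$$
\end{proposition}

\noindent{\sc Proof:}
Extend the coefficients evenly to negative times, and then translate the interval to $(-\tau,\tau)$. For the moment, let $\gamma$ be large and $1/\gamma\le\tau\le1$. Choose a cut-off $\chi\in C_c^\infty(-\tau,\tau)$ equal to $1$ on $[-\tau/2,\tau/2]$, with $|\chi'|\le C/\tau$ and $|\chi''|\le C/\tau^2$. Set
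$$\rho=\chi e^{-\cosh(\gamma t)},\quad\Phi=\rho\varphi,\quad\Psi=\rho\psi,\quad\Lambda=\cosh(\gamma\tau/2),$$
$$R=e^{-\Lambda}E_*(\tau),\quad X=\|\Phi\|_2+\|\Psi\|_2+R,\quad Y=\|\varphi\|_{L^2(\Og\times(-\tau,\tau))} .$$
Apply Proposition~\ref{Car} to $\chi\varphi$ with parameter $1$ and to $\chi\psi$ with parameter $\eps$. The factor $\gamma^3$ absorbs the zero-order terms, and \eqref{en*} bounds the terms containing $\chi'$. Removing $e^{\gamma\beta}$, we find
\begin{equation}\label{two}
X^2\le e^{C\gamma}\left(Y^2+\|\zeta\Psi\|_2^2+R^2\right).
\end{equation}

We now estimate $\|\zeta\Psi\|_2$. On $\Om\times\R$,
\begin{equation}\label{PP}
-\Phi_t-\Delta\Phi=a\Phi+c\Psi-\rho'\varphi,\qquad
-\eps\Psi_t-\Delta\Psi-d\Psi=b\Phi-\eps\rho'\psi .
\end{equation}
We have $|\rho'|+|\rho''|\le e^{C\gamma}(\rho+e^{-\Lambda})$. Also, $\|\eps p_t+\Delta p\|_2^2=\|\eps p_t\|_2^2+\|\Delta p\|_2^2$ for $p\in\mathcal P_\eps(\R)$. Using this identity for $\Phi$ (with parameter $1$), $\Psi$ and $\rho'\psi$, we get
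\begin{equation}\label{reg}
\|\Phi_t\|_2+\|\Delta\Psi\|_2+\|\eps(\rho'\psi)_t\|_2\le e^{C\gamma}X .
\end{equation}
Write $D_sp=p(\cdot,t+s)-p(\cdot,t)$ for $0<s\le1$. Then
$$(-\eps\partial_t-\Delta-d)D_s\Psi=(D_sd)\,\Psi(\cdot,t+s)+D_s(b\Phi)-\eps D_s(\rho'\psi).$$
Multiply by $D_s\Psi$ and integrate on $\Om\times\R$. The time derivative drops out, and \eqref{reg} gives
$$(\mu_1-\mu)\|D_s\Psi\|_2\le e^{C\gamma}(m(s)+s)X .$$
Hence, for $0<h\le1$, the average $\Psi_h=h^{-1}\int_0^h\Psi(\cdot,t+s)\,ds$ satisfies
$$\|\Psi-\Psi_h\|_2\le e^{C\gamma}m(h)X,\qquad\|\partial_t\Psi_h\|_2+\|\Delta\Psi_h\|_2\le e^{C\gamma}h^{-1}X .$$
Testing the first equation in \eqref{PP} with $\zeta^2\Psi_h$, we obtain
$$\iint c\,\zeta^2\Psi\Psi_h=\iint\left[\Phi\,(\partial_t-\Delta-a)(\zeta^2\Psi_h)+\rho'\varphi\,\zeta^2\Psi_h\right]\le e^{C\gamma}h^{-1}XY .$$
Since $c\ge c_0$ on $\Og$, it follows that $\|\zeta\Psi\|_2^2\le e^{C\gamma}(m(h)X^2+h^{-1}XY)$. Together with \eqref{two}, this gives a constant $C_1$, independent of $\gamma,\tau,h$, such that
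$$X^2\le e^{C_1\gamma}\left(m(h)X^2+h^{-1}XY+Y^2+R^2\right).$$

Take $h=e^{-L}$, $\gamma=g(L)/(2C_1)$ and $C_0=12C_1$, so that $\gamma\tau=6\log L$. For large $L$ we have $e^{C_1\gamma}m(h)\le1/2$ and $e^{C_1\gamma}\le e^L$. Thus $X^2\le Ce^{4L}(Y^2+R^2)$. As $\rho$ is bounded below for $|t|\le1/(2\gamma)$, \eqref{en*} gives
$$E_*(-\tau)^2\le C\gamma X^2\le e^{5L}(Y^2+R^2).$$
It remains to note that $2\Lambda\ge L^3\ge5L^2$.
\Fin

\noindent{\sc Proof of Theorem~\ref{T2}:}
Let $L_{j+1}=L_j^2$ and $\tau_j=C_0\log L_j/g(L_j)$ for $j\ge0$. Since $g$ is non-decreasing,
$$\tau_j\le2C_0\int_{\sqrt{L_j}}^{L_j}\frac{dL}{L\,g(L)} .$$
By \eqref{B}, we can fix $L_0$ so large that $2\sum\tau_j\le\min(1,T)$. Apply Proposition~\ref{step*} on consecutive intervals of lengths $2\tau_j$, starting at $t=0$, and add the inequalities. The sum telescopes and $E_*$ is bounded. This gives \eqref{obs} with $C=e^{5L_0/2}$, for all $\eps\in[0,1]$.
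\Fin

\section{Semilinear systems in arbitrary geometry}\label{S4}

Throughout this section the hypotheses of Theorem~\ref{T1} hold, and all time intervals have length at most $1$.

We will use the following stability estimate. Let $(Y,Z)$ be the difference of two solutions to the equations in \eqref{sys} on $J=(t_0,t_1)$, one of them with additional right-hand sides $r_1,r_2$. Multiplying by $Y$ and $Z$ and using $\partial_zf\le\mu<\mu_1$, we get
\begin{multline}\label{stab}
\sup_J\left(\|Y\|+\sqrt\eps\|Z\|\right)+\|\nabla Y\|_2+\|\nabla Z\|_2\\
\le C\left(\|Y(t_0)\|+\sqrt\eps\|Z(t_0)\|+\|(r_1,r_2)\|_{L^2(J;H^{-1}(\Om))}\right).
\end{multline}

We begin with two controls. For $\eps=0$ there is no compactness in time for $z$, so we use a contraction in a weighted space, as is done for stochastic equations in \cite{HLP}.

\begin{lemma}\label{2c}
Add a control $w1_{\Og_0}$ to the second equation of \eqref{sys}. For $0<\tau\le1$ and any initial data, there are controls $v,w$ supported in $\overline{\Og_0}$ such that $E(\tau)=0$ and $\|v\|_2+\|w\|_2\le e^{C/\tau}E(0)$.
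\end{lemma}

\noindent{\sc Proof:}
Let $\mathcal H$ be the space with norm $\|e^{\vartheta\alpha}\cdot\|_2$, and let $S\in\mathcal H$. Endow $\mathcal P_\eps(0,\tau)$ with the Hilbertian norm defined by the two terms on the right in Lemma~\ref{FI}. Since $\vartheta\ge\sigma$, the form $p\mapsto\iint Sp$ has norm at most $C\sigma^{-3/2}\|S\|_{\mathcal H}$. The Riesz theorem provides functions $\mathcal Y_\eps S$ and $\mathcal V_\eps S$, linear in $S$, such that
$$\iint(\mathcal Y_\eps S)(-\eps p_t-\Delta p)=\iint(S+1_{\Og_0}\mathcal V_\eps S)\,p\qquad\forall p\in\mathcal P_\eps(0,\tau),$$
$$\|\mathcal Y_\eps S\|_{\mathcal H}+\|\vartheta^{-3/2}\mathcal V_\eps S\|_{\mathcal H}\le C\sigma^{-3/2}\|S\|_{\mathcal H} .$$
Thus $Y=\mathcal Y_\eps S$ solves $\eps Y_t-\Delta Y=S+1_{\Og_0}\mathcal V_\eps S$ with Dirichlet conditions, and $\eps Y(0)=\eps Y(\tau)=0$. Moreover, $\|\mathcal V_\eps S\|_2\le C\|S\|_{\mathcal H}$.

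Let $(\bar y,\bar z)$ be the uncontrolled solution. Let $\chi(t)$ be a cut-off equal to $1$ for $t\le\tau/3$ and to $0$ for $t\ge2\tau/3$, with $|\chi'|\le C/\tau$. For $(Y,Z)\in\mathcal H^2$, set
\begin{align*}
S_1&=F(\cdot,\chi\bar y+Y,\chi\bar z+Z)-\chi F(\cdot,\bar y,\bar z)-\chi'\bar y,\\
S_2&=f(\cdot,\chi\bar y+Y,\chi\bar z+Z)-\chi f(\cdot,\bar y,\bar z)-\eps\chi'\bar z .
\end{align*}
These are Lipschitz functions of $(Y,Z)$ in $\mathcal H$, with a constant independent of $\sigma$. Fix $\sigma$ so large that $(Y,Z)\mapsto(\mathcal Y_1S_1,\mathcal Y_\eps S_2)$ has Lipschitz constant at most $1/2$. For $Y=Z=0$, the $S_i$ vanish outside $[\tau/3,2\tau/3]$, so their norms in $\mathcal H$ are at most $e^{C/\tau}E(0)$. The fixed point gives the required trajectory $(\chi\bar y+Y,\chi\bar z+Z)$, with $v=\mathcal V_1S_1$ and $w=\mathcal V_\eps S_2$.
\Fin

The next result removes $w$. The cost is polynomial in $1/h$ and the error is a power of $m(h)$.

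\begin{proposition}\label{1c}
There is $C_*>0$ such that, for $0<2h\le\tau\le1$, $0\le\eps\le1$ and any initial data, some control $v$ for \eqref{sys} satisfies
$$\|v\|_2\le e^{C_*/\tau}h^{-16}E(0),\qquad E(\tau)\le e^{C_*/\tau}m(h)^{1/8}E(0).$$
\end{proposition}

\noindent{\sc Proof:}
We write $X\lesssim\kappa$ for $X\le\kappa\,e^{C/\tau}E(0)$.

\smallskip
{\sc Step 1: A reference trajectory.}
Start with zero control. By \eqref{stab}, at some $t_0\in(0,\tau/2)$ the state $(y^1,z^1)$ satisfies $\|\nabla y^1\|+\|\nabla z^1\|\lesssim1$. We will act only during $J=(t_0,t_0+\tau/2)$. By \eqref{stab}, it suffices to estimate $E$ at the end of $J$.

Divide $J$ into equal intervals $J_i$ of length $k$. Choose $k\in[h/2,h]$ if $\eps\le h^2/4$, and $k\in[\frac12(h/2)^8,(h/2)^8]$ otherwise. Then, respectively,
$$\mbox{(i)}\ \ \eps\le k^2\qquad\mbox{or}\qquad\mbox{(ii)}\ \ \eps\ge k^{1/4}.$$
From now on, $(y,z,v,w)$ is given by Lemma~\ref{2c} on $J$, starting from $(y^1,z^1)$. We use that lemma with parameter $0$ in case (i) and with parameter $\eps$ in case (ii). Put $G=F(\cdot,y,z)$ and $H=f(\cdot,y,z)+w1_{\Og_0}$. By \eqref{stab} and parabolic regularity, the norms $\|\cdot\|_2$ of $v,y,z,G,H,y_t$ are $\lesssim1$. In case (ii), we also have $\|\eps z_t\|_2\lesssim1$.

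\smallskip
{\sc Step 2: Sampling.}
Pick $t_i\in J_i$, $i\ge1$, independently and uniformly at random. For $U\in L^2(\Om\times J)$, let $U^\sharp=U(\cdot,t_i)$ on $J_i$, and let $t^\sharp=t_i$ on $J_i$. Then $\mathbb E\|U^\sharp\|_2^2=\|U\|_2^2$. The variables $\int_{J_i}(U-U^\sharp)\,dt$ are independent and centered in $L^2(\Om)$, with second moments at most $k\int_{J_i}\|U\|^2$. Bounding the one incomplete interval by the Cauchy--Schwarz inequality, we get
$$\mathbb E\Big\|\int_{t_0}^t(U-U^\sharp)\Big\|^2\le Ck\|U\|_2^2\qquad\forall t\in J .$$
By Markov's inequality, we can fix the $t_i$ so that
\begin{equation}\label{samp}
\|U^\sharp\|_2\lesssim1,\qquad\Big\|\int_{t_0}^t(U-U^\sharp)\Big\|_2\lesssim k^{1/2}\qquad\mbox{for }U=y,z,G,H .
\end{equation}
We also require the identities defining $G,H$ to hold at each $t_i$ and, in case (i), $-\Delta z^\sharp=H^\sharp$. These are almost sure events.

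For $U=G,H$ and $k^{1/4}\le\kappa\le1$, let $u=u_{\kappa,U}$ solve $\kappa u_t-\Delta u=U-U^\sharp$ with zero initial and boundary data. Multiplying by $u_t$ gives $\kappa\|u_t\|_2\le\|U-U^\sharp\|_2\lesssim1$. The same estimate for the time primitive of $u$, with \eqref{samp}, gives $\kappa\|u\|_2\lesssim k^{1/2}$. Since $\kappa\|u(t)\|^2\le2\kappa\|u\|_2\|u_t\|_2$, we conclude that
\begin{equation}\label{corr}
\|u_{\kappa,U}\|_2\lesssim k^{1/4},\qquad\sup_J\sqrt\kappa\,\|u_{\kappa,U}\|\lesssim k^{1/8}.
\end{equation}

{\sc Step 3: Replacing $w$ by a change of $y$ in $\Og_0$.}
Divide $\Og_0$ into equal cubes $K$ with side comparable to $k$. Let $\zeta_K\in C_c^\infty(K)$ be translated and dilated copies of a fixed non-negative, non-zero function. By \eqref{H}, for $\xi\in\R$,
$$\operatorname{sign}(\xi)\int_Kf(x,t_i,y(t_i)+\xi\zeta_K,z(t_i))\ge c_0|\xi|\int_K\zeta_K-C\int_K\left(|y(t_i)|+|z(t_i)|\right).$$
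By the intermediate value theorem, the integral of $f$ on the left equals $\int_KH(t_i)$ for some $\xi=\xi_{i,K}$, with
$$|\xi_{i,K}|\le\frac C{|K|}\int_K\left(|y(t_i)|+|z(t_i)|+|H(t_i)|\right).$$
Set $\eta=\sum_K\xi_{i,K}\zeta_K$ on $J_i$. Then $\|\eta\|_2\lesssim1$ and $\|\Delta\eta\|_2\lesssim k^{-2}$. Define
$$\hat F=F(x,t^\sharp,y^\sharp+\eta,z^\sharp),\qquad\hat f=f(x,t^\sharp,y^\sharp+\eta,z^\sharp).$$
Both $\hat F-G^\sharp$ and $\hat f-H^\sharp$ vanish outside $\Og_0$, and the latter has zero mean on every cube. The Poincar\'e--Wirtinger inequality gives
\begin{equation}\label{weak}
\|\hat f-H^\sharp\|_{L^2(J;H^{-1}(\Om))}\lesssim k .
\end{equation}

{\sc Step 4: An approximate trajectory with one control.}
Let $\theta(t)=\min(1,k^{-3/2}\operatorname{dist}(t,\bigcup_i\partial J_i))$. The set $\{\theta<1\}$ fills at most a fraction $2k^{1/2}$ of each $J_i$. Hence $\|(1-\theta)U\|_2\le2k^{1/4}\|U\|_2$ whenever $U$ is constant in time on each $J_i$. Define
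$$\tilde y=y-u_{1,G}+\theta\eta,\qquad
\tilde z=\begin{cases}\theta z^\sharp&\mbox{in case (i)},\\ z-u_{\eps,H}&\mbox{in case (ii)},\end{cases}$$
$$\tilde v=v+(\partial_t-\Delta)(\theta\eta)+G^\sharp-\hat F .$$
Then $\tilde v$ vanishes outside $\Og_0$, $\|\tilde v\|_2\lesssim k^{-2}$ and $\tilde y_t-\Delta\tilde y=\hat F+\tilde v$.

The function $\eps\tilde z_t-\Delta\tilde z-H^\sharp$ is zero in case (ii). In case (i) it equals $\eps\theta'z^\sharp-(1-\theta)H^\sharp$, whose norm is $\lesssim k^{1/4}$. Furthermore, $\|y-y^\sharp\|_2\le k\|y_t\|_2\lesssim k$ and, in case (ii), $\|z-z^\sharp\|_2\lesssim k/\eps\le k^{3/4}$. With \eqref{corr}, this gives in both cases
$$\|\tilde y-(y^\sharp+\eta)\|_2+\|\tilde z-z^\sharp\|_2\lesssim k^{1/4}.$$
By \eqref{mod} and \eqref{weak}, $(\tilde y,\tilde z)$ therefore solves the equations in \eqref{sys} with control $\tilde v$, up to errors $\lesssim m(k)+k^{1/4}$ in $L^2(J;H^{-1}(\Om))$.

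At $t_0$, we have $\tilde y=y^1$ and $\sqrt\eps\|\tilde z-z^1\|\lesssim k$. At the end of $J$, \eqref{corr} gives $\|\tilde y\|+\sqrt\eps\|\tilde z\|\lesssim k^{1/8}$. By \eqref{stab}, the true solution with control $\tilde v$ satisfies $E(\tau)\lesssim m(k)+k^{1/8}$. Since $m(k)+k^{1/8}\le Cm(h)^{1/8}$ and $k^{-2}\le Ch^{-16}$, the proposition follows.
\Fin

\noindent{\sc Proof of Theorem~\ref{T1}:}
The hypotheses are invariant under time shifts, so Proposition~\ref{1c} can be iterated. For large $L_0$, define
$$h_j=e^{-L_j},\qquad\tau_j=\frac{16C_*}{g(L_j)},\qquad L_{j+1}=L_j+\frac{g(L_j)}{288}.$$
Since $g$ is $1$-Lipschitz, we have $g(L_j)\le2L_j$, $2h_j\le\tau_j$, and $g\le2g(L_j)$ on $[L_j,L_{j+1}]$. By \eqref{A}, for $L_0$ large enough,
$$\sum_j\tau_j=C\sum_j\frac{L_{j+1}-L_j}{g(L_j)^2}\le4C\int_{L_0}^\infty\frac{dL}{g(L)^2}<\min(1,T).$$
Use the controls $v_j$ of Proposition~\ref{1c} on consecutive intervals of lengths $\tau_j$. Let $E_j$ be the value of $E$ at the start of the $j$-th interval. Then
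$$E_{j+1}\le e^{-g(L_j)/16}E_j=e^{-18(L_{j+1}-L_j)}E_j,\qquad\|v_j\|_2\le e^{17L_j}E_j\le e^{18L_0-L_j}E(0).$$
The $L_j$ grow at least linearly. Hence the concatenated control has norm at most $CE(0)$, and $E$ vanishes at time $\sum\tau_j$. We extend the control by zero up to $T$.
\Fin

\section{Systems that are not null-controllable}\label{S5}

We now assume the hypotheses of Theorem~\ref{T3}; in case (a), $\Om$ is the unit ball. The adjoint of \eqref{cex} is
\begin{equation}\label{adj0}
-\varphi_t-\Delta\varphi=\psi,\qquad-\Delta\psi=b\varphi+d\psi,\qquad\varphi=\psi=0\mbox{ on }\Sigma .
\end{equation}
We will show that small perturbations of $(b,d)$ make the constant in \eqref{obs} arbitrarily large, and then apply Baire's theorem.

Let $\delta(x)=\operatorname{dist}(x,\Gamma)$. For a constant $K\ge1$, set
$$\gamma(L)=2g(4L)+K\log L+\begin{cases}\sqrt L&\mbox{in case (a)},\\0&\mbox{in case (b)}.\end{cases}$$
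Our construction involves a sequence $L_0<L_1<\cdots$, and we put $\gamma_j=\gamma(L_j)$. At stage $j$, the notation $X\preceq Y$ means $X\le L_j^pY$, where {\it $p$ depends only on $N$}. Multiplicative constants, including those depending on $K$, are absorbed by taking $L_0$ large.

The following lemma is proved in Appendix~A.

\begin{lemma}\label{quasi}
Let $U$ be an annulus $\{r_0<|x|<1\}$ in case (a), and an open ball contained in $\Om$ in case (b). Let $K\ge1$. For every large $L_0$, there exist numbers $L_j\ge2^jL_0$, times $0=s_0<s_1<\cdots\to\infty$ with $s_j-s_{j-1}\ge1/(2L_j)$, a locally Lipschitz function $\ell(t)$ and a smooth function $\phi$ on $\overline\Om\times[0,\infty)$ with the following properties, where $r=-\phi_t-\Delta\phi$.
\begin{enumerate}
\item $\phi=0$ in $\Om\setminus U$, $\phi=r=\Delta r=0$ on $\Gamma$, and $\|\phi(0)\|\ge L_0$.
\item On $[s_{j-1},s_j]$, we have $\ell\le2L_j$, $|\ell'|\preceq1$ and
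$$|\phi|+|\phi_t|\preceq e^\ell,\qquad e^{2\ell}\preceq\int_\Om\phi^2\delta\,dx,\qquad|\partial_{x,t}^\alpha r|\preceq e^{\ell-\gamma_j}\quad(|\alpha|\le4).$$
\end{enumerate}
\end{lemma}

Let $Z=\Gamma$ in case (a), and $Z=\{x_*\}$ with $x_*\in\Om\setminus\overline\Og$ in case (b). Let $\mathcal D$ be the space of pairs $(b,d)$ of bounded continuous functions on $\overline\Om\times[0,\infty)$ that are uniformly Lipschitz in $t$, and such that $b=0$ for all $t$ and all $x$ in some neighborhood of $Z$. Let $\mathcal X$ be the closure of $\mathcal D$ for the norm $\|b\|_m+\|d\|_m$. It is a Banach space, and
$$\mathcal U=\{(b,d)\in\mathcal X:\ 0<\inf d,\ \ \sup d<\mu_1\}$$
is an open subset containing pairs of arbitrarily small norm.

\begin{proposition}\label{dense}
Let $T,n>0$. The pairs $(b,d)\in\mathcal U$ for which some solution to \eqref{adj0} satisfies
\begin{equation}\label{bad}
\|\varphi(0)\|>n\|\varphi\|_{L^2(\Og\times(0,T))}
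\end{equation}
form an open dense subset of $\mathcal U$.
\end{proposition}

\noindent{\sc Proof:}
Openness follows from the continuous dependence of $\varphi$ on $(b,d)$ for fixed final data. For density, fix $(b_0,d_0)\in\mathcal D\cap\mathcal U$. Choose $U$ as in Lemma~\ref{quasi}, disjoint from $\Og$ and such that $b_0=0$ on $U$. In case (b), require also $x_*\notin\overline U$.

\smallskip
{\sc Step 1: A positive potential.}
Let $\mathcal G(t)=(-\Delta-d_0(\cdot,t))^{-1}$, with Dirichlet conditions. By the maximum principle and $W^{2,q}$ estimates, $\mathcal G(t):L^\infty(\Om)\to C^1(\overline\Om)$ is uniformly bounded. By the resolvent identity, it is uniformly Lipschitz in $t$. Since $0\le d_0\le\sup d_0<\mu_1$, every bounded $k\ge0$ satisfies
$$\mathcal G(t)k\ge(-\Delta)^{-1}k\ge C^{-1}\delta\int_\Om k\,\delta\,dx .$$
The last inequality is the uniform Hopf lemma; see \cite[Lemma~3.2]{BC}.

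On $[s_{j-1},s_j]$, define
$$\kappa=e^{-\ell-\gamma_j/2},\qquad\Psi=\mathcal G(t)(\kappa\phi^2).$$
Lemma~\ref{quasi} and the boundary conditions give
\begin{equation}\label{sizes}
\begin{gathered}
e^{\ell-\gamma_j/2}\delta\preceq\Psi,\qquad |\Psi|+|\Psi_t|\preceq e^{\ell-\gamma_j/2}\delta,\qquad|\nabla\Psi|+|\nabla\Psi_t|\preceq e^{\ell-\gamma_j/2},\\
|r|+|r_t|+|\Delta r|+|\Delta r_t|\preceq e^{\ell-\gamma_j}\delta .
\end{gathered}
\end{equation}
Let $h_j=e^{-4L_j}$, so that $e^{-\gamma_j/2}\le L_j^{-K/2}m(h_j)$. We fix $K$, depending only on $N$, so large that each of the finitely many bounds $X\preceq e^{-\gamma_j/2}$ in this proof implies $X\le m(h_j)/L_j$. In particular, $|r|\le\Psi/4$.

\smallskip
{\sc Step 2: The perturbation.}
On $[s_{j-1},s_j]$, let $\omega(t)=\sin(\varpi_j(t-s_{j-1}))$, with $\varpi_j\in[1/h_j,2/h_j]$ chosen so that $\omega(s_j)=0$. Set
$$b_1=\omega\kappa\phi,\qquad d_1=\frac{2\omega\,(-\Delta r-d_0r)}{\Psi+2\omega r},\qquad\tilde\psi=\omega(\Psi+2\omega r).$$
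The functions $b_1,d_1$ vanish at the times $s_j$ and are continuous up to $\Gamma$. For $d_1$, this is seen by dividing numerator and denominator by $\delta$. By Lemma~\ref{quasi} and \eqref{sizes}, both $D=b_1$ and $D=d_1$ satisfy $|D|+h_j|D_t|\preceq e^{-\gamma_j/2}$ on $[s_{j-1},s_j]$. Thus, if $D_j=D1_{[s_{j-1},s_j]}$, concavity of $m$ gives
$$|D_j(x,t)-D_j(x,s)|\le\frac{2m(h_j)}{L_j}\min\Big(1,\frac{|t-s|}{h_j}\Big)\le\frac2{L_j}\,m(|t-s|)$$
for all $t,s\ge0$. Hence $\sum_j\|D_j\|_m\le C/L_0$.

The pair associated with each stage belongs to $\mathcal D$ in case (b). In case (a), it is a limit of elements of $\mathcal D$, obtained by cutting off $b_1$ near $\Gamma$, where $\phi$ and $\phi_t$ vanish. Therefore $(b,d)=(b_0+b_1,d_0+d_1)$ belongs to $\mathcal U$ for large $L_0$, and tends to $(b_0,d_0)$ as $L_0\to\infty$.

\smallskip
{\sc Step 3: Averaging.}
Since $b_0\phi=0$, the definitions give the exact identities
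$$-\Delta\tilde\psi=b\phi+d\tilde\psi,\qquad-\phi_t-\Delta\phi=\tilde\psi-S,\qquad S:=\omega\Psi+(2\omega^2-1)r .$$
On $[s_{j-1},s_j]$, the functions $\omega$ and $2\omega^2-1$ have primitives bounded by $h_j$. Integrating by parts in time on any subinterval $J$ of $[s_{j-1},s_j]\cap[0,T]$, we find
$$\Big\|\int_JS\,dt\Big\|_{H_0^1(\Om)}\preceq h_je^{2L_j}=e^{-2L_j}.$$
Thus $R(t)=\int_t^TS$ satisfies $\sup_{[0,T]}\|R\|_{H_0^1(\Om)}\le1$ for large $L_0$.

Let $\varphi$ solve \eqref{adj0} with $\varphi(T)=\phi(T)$. The operators $\mathcal K(t)u=(-\Delta-d)^{-1}(bu)$ are bounded on $L^2(\Om)$, uniformly in $t$ and $L_0$. We have $\psi=\mathcal K\varphi$ and $\tilde\psi=\mathcal K\phi$. Hence $q=\varphi-\phi-R$ solves
$$-q_t-\Delta q=\mathcal Kq+\mathcal KR+\Delta R,\qquad q=0\mbox{ on }\Sigma,\qquad q(T)=0 .$$
The energy estimate gives $\sup_{[0,T]}\|\varphi-\phi\|\le C$, with $C$ independent of $L_0$. Since $\phi=0$ on $\Og$, the right-hand side of \eqref{bad} stays bounded as $L_0\to\infty$, whereas $\|\varphi(0)\|\ge L_0-C$.
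\Fin

\noindent{\sc Proof of Theorem~\ref{T3}:}
By Baire's theorem, the intersection of the sets in Proposition~\ref{dense} over all positive integers $T,n$ is dense in $\mathcal U$. For $(b,d)$ in this intersection, \eqref{obs} fails at every integer time. Null controllability at one time implies it at all later times, so it fails for every $T>0$.
\Fin

These systems are nevertheless approximately controllable. Indeed, if $\varphi=0$ in $\Og\times(0,T)$, the first equation in \eqref{adj0} gives $\psi=0$ there. Lemma~\ref{FI}, applied to both functions with $\sigma$ large, then gives $\varphi=\psi=0$ in $Q$.

Let us also explain why some coupling hypothesis is needed in Theorem~\ref{T1}. Take $\eps=0$, $f=|y|$ and $F=bz$, with $b>0$ constant. Let $\xi\in C_c^\infty(\Om\setminus\overline\Og)$ be non-negative and non-zero. If $b$ is so large that $b(-\Delta)^{-1}\xi\ge|\Delta\xi|$, then for every control
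$$\frac d{dt}\int_\Om y\,\xi=\int_\Om y\,\Delta\xi+b\int_\Om|y|\,(-\Delta)^{-1}\xi\ge0 .$$
No datum with $\int_\Om y^0\xi>0$ can be driven to zero.

\section{Appendix A: Proof of Lemma~\ref{quasi}}\label{S6}

The function $\gamma$ is continuous, increasing and unbounded. Moreover $\gamma(L)=o(L)$, because $\log m(h)/\log h\to0$. We claim that
\begin{equation}\label{div}
\int^\infty\frac{dL}{\gamma(L)^2}=\infty\ \mbox{ in case (a)},\qquad\int^\infty\frac{dL}{L\,\gamma(L)}=\infty\ \mbox{ in case (b)}.
\end{equation}
Otherwise, monotonicity would give $\sqrt L=o(\gamma)$ in case (a) and $\log L=o(\gamma)$ in case (b). Then $\gamma(L)\sim2g(4L)$, and \eqref{A} or \eqref{B}, respectively, would hold.

We first construct levels $L_j$ and durations $\tau_j$ such that, with $\lambda_j=L_j/\tau_j$,
\begin{equation}\label{b1}
72L_{j-1}\le L_j\le L_{j-1}^2,\quad\lambda_j\le L_j^2,\quad\lambda_{j+1}\ge72\lambda_j\quad(j\ge1),\qquad\sum_j\tau_j=\infty .
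\end{equation}
Put $t_0=0$ and $t_j=t_{j-1}+\tau_j$. For $t\in[t_{j-1}-\tau_j,t_j+\tau_j]$, we also construct smooth functions $\ell_j(t)$ and $u_j(x,t)$. Each $u_j$ vanishes in $\Om\setminus U$, all its iterated Laplacians vanish on $\Gamma$, and
\begin{gather}
\ell_j(t_{j-1})=L_{j-1},\qquad\ell_j(t_j)=L_j,\qquad\lambda_j/6\le\ell_j'\le6\lambda_j,\label{b2}\\
|u_j|+|\partial_tu_j|\preceq e^{\ell_j},\qquad|\partial_{x,t}^\alpha(\partial_t+\Delta)u_j|\preceq e^{\ell_j-\gamma_j}\quad(|\alpha|\le4),\label{b3}\\
e^{2\ell_j}\preceq\int_\Om u_j^2\,\delta\,dx,\qquad\int_\Om u_ju_{j+1}\,\delta\,dx=0 .\label{b4}
\end{gather}

{\sc Case (a): Whispering gallery modes.}
Let $Y_k$ be a real spherical harmonic of degree $k$. Put $n=k+N/2-1$ and let $\sqrt{\Lambda_k}$ be the first positive zero of the Bessel function $J_n$, so that $\Lambda_k\sim k^2$. Let $e_k$ be the $L^2$-normalized Dirichlet eigenfunction proportional to $|x|^{1-N/2}J_n(\sqrt{\Lambda_k}|x|)Y_k(x/|x|)$. Its derivatives of order at most $6$ are bounded by a power of $k$ depending only on $N$.

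Fix $r_0<r_1<r_2<1$. There is $c_1>0$ such that these derivatives are bounded by $e^{-c_1k}$ on $\{|x|\le r_1\}$, for large $k$. This localization is classical; see for instance \cite{NG}. To check it, note that $w(s)=\sqrt s\,J_n(\sqrt{\Lambda_k}s)$ is positive on $(0,1)$, vanishes at $0$, and satisfies
$$w''=\left((n^2-\tfrac14)s^{-2}-\Lambda_k\right)w\ge c_2^2k^2w\quad\mbox{on }(0,r_2)$$
for some $c_2>0$. Thus $w(s)\le w(r_2)e^{-c_2k(r_2-s)}$, and interior elliptic estimates give the claim.

Let $L_j$ be the smallest number with $L_j\ge72L_{j-1}$ and $\gamma(L_j)\ge72\gamma(L_{j-1})$. Let $\chi$ be a smooth radial cut-off, equal to $0$ for $|x|\le r_0$ and to $1$ for $|x|\ge r_1$. Define
$$k_j=\lceil\gamma_j/c_1\rceil,\quad\tau_j=\frac{L_j-L_{j-1}}{\Lambda_{k_j}},\quad\ell_j=L_{j-1}+\Lambda_{k_j}(t-t_{j-1}),\quad u_j=\chi e^{\ell_j}e_{k_j}.$$
We have $L_j\le L_{j-1}^2$, because $\gamma(L_{j-1}^2)\ge L_{j-1}\ge72\gamma_{j-1}$. The bounds on $\lambda_j$ and \eqref{b2} follow from $\Lambda_{k_j}\le\lambda_j\le2\Lambda_{k_j}$ and $\Lambda_{k_j}\sim(\gamma_j/c_1)^2$. One of the two inequalities defining $L_j$ is an equality. Hence
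$$\int_{L_{j-1}}^{L_j}\frac{dL}{\gamma(L)^2}\le\frac{L_j}{\gamma_{j-1}^2}\le C\Big(\frac{L_{j-1}}{\gamma_{j-1}^2}+\frac{L_j}{\gamma_j^2}\Big).$$
As $\tau_j$ is comparable to $L_j/\gamma_j^2$, \eqref{div} gives $\sum\tau_j=\infty$.

Since $(\partial_t+\Delta)u_j=e^{\ell_j}(2\nabla\chi\cdot\nabla e_{k_j}+e_{k_j}\Delta\chi)$, localization gives \eqref{b3}. We have $\|\chi e_{k_j}\|\ge1/2$ and $|e_{k_j}|\preceq1$. Thus at least half of the mass of $\chi e_{k_j}$ lies where $\delta\ge L_j^{-p}$, for a suitable $p$, which proves the first part of \eqref{b4}. The second holds because $k_j\ne k_{j+1}$ and $\chi,\delta$ are radial.

\smallskip
{\sc Case (b): Gaussian packets.}
We use heat kernels with a complex center, which appear in the lower bounds for control costs in \cite{FZ}. Choose two disjoint closed balls of radius $2\rho$ in $U$, one for even $j$ and one for odd $j$. For given $j$, put the origin at the center of the corresponding ball. Let $\chi$ be a smooth cut-off supported in that ball and equal to $1$ for $|x|\le\rho$. Set
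$$L_j=72^jL_0,\qquad\tau_j=\frac{\rho^2}{16\gamma_j},\qquad P_j^2=24\tau_j(L_j-L_{j-1}).$$
Then \eqref{b1} follows from $\gamma=o(L)$, the monotonicity of $\gamma$ and \eqref{div}. With $s=t_{j-1}+3\tau_j-t\in[\tau_j,4\tau_j]$, define
$$\ell_j=L_{j-1}+\frac{P_j^2}{4s}-\frac{P_j^2}{12\tau_j},\qquad
u_j=\chi(x)\Big(\frac{\tau_j}s\Big)^{N/2}\exp\Big(\ell_j-\frac{|x|^2}{4s}\Big)\cos\frac{P_jx_1}{2s}.$$
Since $\ell_j'=P_j^2/(4s^2)$, \eqref{b2} holds. Without the factor $\chi$, the function $u_j$ is a constant multiple of the real part of
$$s^{-N/2}\exp\Big(-\frac{(x_1-iP_j)^2+x_2^2+\dots+x_N^2}{4s}\Big),$$
which solves $u_t+\Delta u=0$. On the support of $\nabla\chi$, we have $|x|^2/(4s)\ge\gamma_j$. Each differentiation costs a factor $\preceq1$, so \eqref{b3} holds. Finally, $u_j(0,t)\ge2^{-N}e^{\ell_j}$, $|\nabla u_j|\preceq e^{\ell_j}$, and consecutive packets have disjoint supports. This gives \eqref{b4}.

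\smallskip
{\sc Gluing, in both cases.}
For $j\ge1$, let $w_j=12\gamma_j/\lambda_{j+1}$. By \eqref{b1} and $\gamma=o(L)$, we have $w_j\le\frac18\min(\tau_j,\tau_{j+1})$ and $1/w_j\preceq1$. For $|t-t_j|\le2w_j$,
$$\ell_{j+1}'-\ell_j'\ge\lambda_{j+1}/6-6\lambda_j\ge\lambda_{j+1}/12 .$$
Let $\ell=\ell_j$ on $[t_{j-1},t_j]$. It follows that $\ell=\max(\ell_j,\ell_{j+1})$ for $|t-t_j|\le2w_j$, and
\begin{equation}\label{gap}
\begin{aligned}
\ell_{j+1}&\le\ell-\gamma_j&&\mbox{on }[t_j-2w_j,t_j-w_j],\\
\ell_j&\le\ell-\gamma_j&&\mbox{on }[t_j+w_j,t_j+2w_j].
\end{aligned}
\end{equation}
Choose smooth cut-offs $\theta_j(t)$ equal to $1$ on $[t_{j-1}-w_{j-1},t_j+w_j]$ and supported in $[t_{j-1}-2w_{j-1},t_j+2w_j]$. Their transitions are rescaled copies of a fixed profile, and $\theta_1$ is not cut off on the left. Define
$$\phi=\sum_{j\ge1}\theta_ju_j,\qquad s_0=0,\qquad s_j=t_j+2w_j\quad(j\ge1).$$
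The sum is locally finite, $s_j\to\infty$, and $s_j-s_{j-1}\ge\tau_j/2\ge1/(2L_j)$.

On $[s_{j-1},s_j]$, only the terms $j$ and $j+1$ are present, and powers of $L_{j+1}$ are bounded by powers of $L_j$. There we have $|\ell'|\preceq1$ and
$$\ell\le L_j+12w_j\lambda_{j+1}=L_j+144\gamma_j\le2L_j .$$
The upper bounds for $\phi$ and $\phi_t$ follow from \eqref{b3}. Those for
$$r=-\sum_i\left(\theta_i(\partial_t+\Delta)u_i+\theta_i'u_i\right)$$
follow from \eqref{b3} and \eqref{gap}, since in both constructions the derivatives of $u_i$ of order at most $4$ are $\preceq e^{\ell_i}$. At each time, the term with $\ell_i=\ell$ has $\theta_i=1$, so \eqref{b4} gives $e^{2\ell}\preceq\int_\Om\phi^2\delta\,dx$. At $t=0$, this and $L_1\le L_0^2$ give $\|\phi(0)\|\ge L_0$ for large $L_0$. The support and boundary properties are inherited from the $u_j$.
\Fin

\end{document}
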